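# Asymptotically Optimal Uniform Prices for a Large Population of Smooth Dynamic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a single price vector can align the interests of $N$ dynamic agents with the welfare-maximizing allocation. For linear quadratic agents, the competitive price is known to implement this allocation in $\epsilon$-dominant strategies with $\epsilon=O(1/N)$. We prove $\epsilon=O(1/N^2)$ for nonlinear agents with bounded, Lipschitz price responses whose aggregate demand has slope of order $N$. We then consider smooth, strongly concave agents with a linear procurement cost, where private information can move demand in every direction and capacity can be exceeded at the wholesale price. In every such environment, no uniform-price mechanism with bounded prices achieves a better order. If, in addition, demand identifies the type and each period is either always congested or always slack, we determine the optimal constant. It is attained by the competitive price minus a common discount. For linear quadratic agents with common dynamics and weights, private targets, and congestion in all periods, the discount has a closed form and strictly improves on the competitive price.

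## I. Introduction

A coordinator who divides a limited resource among self-interested agents needs information that only the agents have. Groves payments elicit it in dominant strategies [2], and on convex domains they are the only payments that do so while maximizing welfare [3]. They generally charge different unit prices to different agents. Many markets, including electricity markets, require one price for everyone. An agent can then profit by understating his demand to lower that price [4].

Many works show that this profit disappears in large markets, starting with Roberts and Postlewaite [5]; see [6] for a control setting. One branch keeps the efficient allocation and bounds the gain from misreporting. Li, Zhang, Lian and Kalsi [1] treat dynamic agents under a peak constraint. They prove that the competitive mechanism is $O(\epsilon_1)$-incentive compatible if no bid moves the price by more than $\epsilon_1$, and they obtain $\epsilon_1=O(1/N)$ for linear quadratic agents. Watt [7] derives $O(1/N)$ bounds on price impact and on the gain from strong monotonicity of demand. Azevedo and Budish [8] bound the expected gain against randomly drawn opponents.

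A second branch gives up some efficiency in exchange for better incentives, through private dual prices [9], randomized consensus on a price [10], or quantity-dependent prices [11]. The rate $1/N^2$ is familiar as the relative welfare loss in equilibria of double auctions and supply function markets [12], [13], and it is worst-case optimal in the Bayesian model of [14]. Those results concern inefficient outcomes. They do not say how small the incentive to misreport can be when the allocation is exactly efficient.

In this paper we answer that question in the model of [1]. Choosing payments to minimize the largest gain at a fixed efficient allocation follows Parkes, Kalagnanam and Eso [15], whose constraint is budget balance. A uniform price raises two difficulties. First, one price must correct the incentives of all agents at once. Second, a lower bound must cover price rules that are discontinuous, asymmetric, or far from the competitive price.

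The contribution has three parts.

1. We improve the rate of [1] from $1/N$ to $1/N^2$, and extend it to nonlinear systems with bounded, Lipschitz responses and aggregate demand slope of order $N$ (Proposition 1).
2. In every smooth environment (Definition 3) in which capacity can be exceeded at the wholesale price, we show that $1/N^2$ is optimal among all uniform-price mechanisms with bounded prices (Propositions 4 and 5).
3. If the environment is also identifiable and stable (Definition 4), we find the optimal constant and a mechanism that attains it (Propositions 3 and 5). The competitive price need not attain it (Proposition 6).

The first part weighs the benefit of moving the price against the cost of distorting one's own allocation. This comparison is standard; see [16] for a recent sharp use in assignment without money. The lower bound uses an approximate form of the path argument behind [3], and the fact that few agents can influence a bounded function of independent reports [17]. The additional step is to prove that incentive compatibility forces the price to lie within $O(1/N)$ of the competitive price on a suitable set of profiles.

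Section II states the problem. Section III presents the mechanisms and the lower bound. Section IV treats linear quadratic agents.

## II. Problem Formulation

This section describes the agents and then the coordinator's problem. We write $|\cdot|$ for the Euclidean norm and $\|\xi\|_M^2=\xi^\top M\xi$. Inequalities between vectors are componentwise.

### A. Individual Utility Maximization

There are $N$ agents and $K$ periods. Agent $i$ has a private type in a set $\Theta^i$. An agent of type $\theta$ who receives the plan $a\in\mathbb R^K$ evolves as

$$x_{k+1}=f_k(x_k,a_k;\theta),\qquad a_k\in\Omega_k,\quad x_k\in X_k. \tag{1}$$

The initial state and the constraint sets may depend on $\theta$. Substituting (1) into the sum of the stage valuations gives a function $v(a;\theta)$ of the plan alone. We set $v=-\infty$ if a constraint is violated.

At the price $p\in\mathbb R^K$, the agent's utility is $v(a;\theta)-p\cdot a$. His price response and its value are

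$$\mu(p;\theta)=\arg\max_a\{v(a;\theta)-p\cdot a\},\qquad u(p;\theta)=\max_a\{v(a;\theta)-p\cdot a\}. \tag{2}$$

### B. The Mechanism Design Problem

Procuring the total $y\in\mathbb R^K$ costs $\sigma(y)$. The function $\sigma$ is convex and equals $+\infty$ unless $y\le D$, where $D$ is the capacity vector. We call the cost *linear* if $\sigma(y)=w\cdot y$ for $y\le D$, with a wholesale price $w$. For a type profile $r=(r^1,\dots,r^N)$, the social choice function is

$$\phi(r)=\arg\max_{a^1,\dots,a^N}\ \sum_i v(a^i;r^i)-\sigma\Big(\sum_i a^i\Big). \tag{3}$$

The maximizer is unique in all cases considered below.

**Definition 1 (Implementation [1]).** A uniform-price mechanism maps messages to plans $a^1,\dots,a^N$ and one price $p$, and charges agent $i$ the amount $p\cdot a^i$. It implements $\phi$ in $\epsilon$-dominant strategy equilibrium if there are strategies that produce $\phi(r)$ at every profile $r$, and from which no agent gains more than $\epsilon$ by deviating, whatever messages the others send.

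Composing a mechanism with these strategies gives a direct mechanism with the same $\epsilon$. Its allocation rule is $\phi$, so it is determined by a *price rule* $p(r)$.

A *deviation* consists of a profile $r$, an agent $i$ of true type $\theta=r^i$, and a report $\theta'$ that turns $r$ into $r'$. Unprimed quantities are evaluated at $r$ and primed ones at $r'$. In particular, $a=\phi^i(r)$ and $a'=\phi^i(r')$. We write $\Delta a=a'-a$, and similarly for other quantities. The gain from the deviation is

$$G=\big[v(a';\theta)-p'\cdot a'\big]-\big[v(a;\theta)-p\cdot a\big]. \tag{4}$$

Let $\epsilon(\Gamma)$ be the supremum of $G$ over all deviations under the direct mechanism $\Gamma$. Our problem is to choose the price rule that minimizes it.

*Remark 1.* With the allocation fixed at $\phi$, utility is linear in the price. A random price rule therefore gives the same expected gains as its mean.

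## III. The Uniform-price Mechanism

We first sharpen the analysis of the competitive mechanism. We then introduce a discounted price and compare it with all other price rules.

### A. The Competitive Mechanism

**Definition 2.** A price $q$ is *competitive* at $r$ if $q\in\partial\sigma(y)$, where $y=\sum_i\mu(q;r^i)$. The mechanism $\Gamma_c$ charges a competitive price $q(r)$ and gives agent $i$ the plan $\mu(q(r);r^i)$.

By (2) and the subgradient inequality, the objective in (3) is at most $\sum_i u(q;r^i)+q\cdot y-\sigma(y)$. The plans $\mu(q;r^i)$ attain this bound. When the price responses are unique, no other plans do. Hence $\Gamma_c$ allocates $\phi(r)$. Its price also maximizes welfare among all prices, so it is the mechanism proposed in [1].

Any price rule can be written as $p(r)=q(r)-s(r)/N$. We call $s$ its *discount*. Rearranging (4) gives

$$G=-T-\Delta q\cdot a'+\frac{s'\cdot a'-s\cdot a}{N},\qquad T=v(a;\theta)-v(a';\theta)+q\cdot\Delta a\ge0. \tag{5}$$

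The term $T$ is what the agent loses, at the original competitive price, by receiving the wrong plan.

**Proposition 1.** Let $P\subset\mathbb R^K$ contain a competitive price $q(r)$ for every profile. Assume that:

1. every price response is single-valued and $h$-Lipschitz on $\mathbb R^K$, and has norm at most $R$ on $P$;
2. for some $\kappa>0$, all $i$, all $r$, and all $p,\tilde p\in P$,
$$(\tilde p-p)\cdot\sum_{j\ne i}\big(\mu(p;r^j)-\mu(\tilde p;r^j)\big)\ge\kappa|\tilde p-p|^2 .$$

Then $\Gamma_c$ implements $\phi$ with

$$\epsilon(\Gamma_c)\le\frac{hR^2}{2\kappa(\kappa+2h)}. \tag{6}$$

*Proof.* The function $u(\cdot\,;\theta)$ is convex, and $-\mu(\cdot\,;\theta)$ is an $h$-Lipschitz selection of its subgradients. Thus, for every $\xi$,

$$v(a';\theta)-(q+\xi)\cdot a'\le u(q+\xi;\theta)\le u(q;\theta)-a\cdot\xi+\tfrac h2|\xi|^2 .$$

Taking $\xi=-\Delta a/h$ gives $T\ge|\Delta a|^2/(2h)$.

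Monotonicity of $\partial\sigma$ gives $\Delta q\cdot\Delta y\ge0$. Since $\Delta y=\Delta a+\sum_{j\neq i}(\mu(q';r^j)-\mu(q;r^j))$, the second assumption yields

$$\Delta q\cdot\Delta a\ge\kappa|\Delta q|^2,\qquad\text{and hence}\qquad |\Delta a|\ge\kappa|\Delta q|. \tag{7}$$

Now use (5) with $s=s'=0$:

$$G=-T-\Delta q\cdot a-\Delta q\cdot\Delta a\le R|\Delta q|-\Big(\frac{\kappa^2}{2h}+\kappa\Big)|\Delta q|^2 .$$

Maximizing over $|\Delta q|$ proves (6). ∎

*Remark 2.* Dropping $T$ from (5) gives $G\le\|a'\|_1\|\Delta q\|_\infty$ for $\Gamma_c$. This recovers the linear dependence on price impact in [1]. The quadratic rate arises because an agent must change his own plan in order to move the price.

The hypotheses hold whenever valuations are strongly concave and a fixed fraction of the agents is flexible.

**Corollary 1.** Let the cost be linear and $D\ge0$. Suppose all valuations are proper, upper semicontinuous and $m$-strongly concave, with $|\mu(w;\theta)|\le R_0$. Suppose that for at least $\alpha N>1$ agents, every possible valuation is finite and has an $L$-Lipschitz gradient. Then the competitive price exists and is unique, $|q-w|\le LR_0/\alpha$, and

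$$\epsilon(\Gamma_c)\le\frac{L^2R^2}{2m(\alpha N-1)^2},\qquad R=R_0\Big(1+\frac{L}{\alpha m}\Big).$$

*Proof.* Every $-\mu$ is monotone and $(1/m)$-Lipschitz. For a flexible agent it is $(1/L)$-strongly monotone, by cocoercivity of the gradient of a smooth convex function. Therefore $\sum_i u(p;r^i)+p\cdot D$ is strongly convex and has a unique minimizer $q$ over $p\ge w$. The optimality conditions are

$$q\ge w,\qquad y\le D,\qquad (q-w)\cdot(D-y)=0, \tag{8}$$

which say exactly that $q$ is competitive. They imply

$$0\le(q-w)\cdot y\le NR_0|q-w|-\frac{\alpha N}{L}|q-w|^2 .$$

This bounds $|q-w|$. Apply Proposition 1 on the ball of radius $LR_0/\alpha$ about $w$, with $h=1/m$ and $\kappa=(\alpha N-1)/L$. ∎

### B. The Proposed Mechanism

To find the best price rule, we fix an environment and let the population grow.

**Definition 3.** An environment is *smooth* if the following hold.

1. All agents have the same type space $\Theta\subset\mathbb R^\ell$, which is compact and convex with nonempty interior.
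2. The valuation is $C^3$ on a neighborhood of $\mathbb R^K\times\Theta$, and $mI\preceq-\nabla_a^2v\preceq LI$ for some $0<m\le L$.
3. The mixed derivative $\nabla^2_{a\theta}v$ has rank $K$ everywhere.
4. The cost is linear and $D=Nd$, for fixed $w$ and $d>0$.

In a smooth environment, $\mu$ is $C^2$ by the implicit function theorem, and $\partial_\theta\mu$ has rank $K$. Put

$$H(p;\theta)=-\partial_p\mu(p;\theta)=\big(-\nabla_a^2v(\mu(p;\theta);\theta)\big)^{-1}.$$

Corollary 1 applies with $\alpha=1$, so competitive prices and efficient plans are bounded uniformly in $N$.

Give the set of probability distributions on $\Theta$ the weak topology, in which it is compact. For a distribution $\nu$, let $q(\nu)$ minimize $\int u(p;\theta)\,d\nu+p\cdot d$ over $p\ge w$. The proof of Corollary 1 shows that $q(\nu)$ is unique and bounded, and so it is continuous in $\nu$. If $\nu_r$ is the empirical distribution of $r$, then $q(\nu_r)=q(r)$. We abbreviate

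$$\mu_\nu(\theta)=\mu(q(\nu);\theta),\qquad H_\nu(\theta)=H(q(\nu);\theta),\qquad \bar H(\nu)=\int H_\nu\,d\nu .$$

The *congested* periods form the set $S(\nu)=\{k:q_k(\nu)>w_k\}$. Call $\nu$ *regular* if $\int\mu_{\nu,k}\,d\nu<d_k$ for every $k\notin S(\nu)$. The regular distributions form an open set on which $S$ is locally constant.

Let $\Lambda(\nu)$ be the symmetric $K\times K$ matrix whose $S\times S$ block is $(\bar H(\nu)_{SS})^{-1}$ and whose other entries are zero. We will see that $\Lambda/N$ is the price impact of one agent. An agent with plan $a$ therefore acts as if his marginal price were higher by $\Lambda a/N$. A common discount can cancel the common part of these markups. What remains is measured by

$$\mathcal E(\nu)=\min_{s\in\mathbb R^K}\ \max_{\theta\in\Theta}\ \tfrac12\big\|\Lambda(\nu)\mu_\nu(\theta)-s\big\|^2_{H_\nu(\theta)} . \tag{9}$$

The objective is uniformly strongly convex in $s$, and it depends on $\nu$ only through the pair $\chi=(q,\Lambda)$. Its unique minimizer $s^*(\chi)$ is therefore continuous in $\chi$.

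**Definition 4.** A smooth environment is *stable* if every distribution is regular. It is *identifiable* if there is $\gamma>0$ with $|\mu_\nu(\theta)-\mu_\nu(\theta')|\ge\gamma|\theta-\theta'|$ for all $\nu,\theta,\theta'$.

In a stable environment $S(\nu)$ is constant, because the set of distributions is connected. Hence $\chi(\nu)$ is continuous and its range $\mathcal X$ is compact. Define $s^N$ on $\mathcal X$ coordinatewise by

$$s^N_k(\chi)=\min_{\tilde\chi\in\mathcal X}\big\{s^*_k(\tilde\chi)+\sqrt N\,|\chi-\tilde\chi|\big\}.$$

Each coordinate is $\sqrt N$-Lipschitz. Since $s^*$ is bounded and uniformly continuous on $\mathcal X$, $s^N\to s^*$ uniformly.

**Definition 5.** In a stable environment, the proposed mechanism $\Gamma_d$ allocates $\phi(r)$ and charges every agent the price

$$p(r)=q(r)-\frac1N\,s^N\big(\chi(\nu_r)\big).$$

*Remark 3.* These definitions admit nonlinear dynamics. Let $x_{k+1}=f(x_k,a_k-\theta_k)$, with a known initial state and a private baseline load $\theta$. Let the stage valuation be $F_k(x_k)-\frac\eta2(a_k-\theta_k)^2$, where $f$ and $F_k$ are $C^3$ with bounded first and second derivatives. Then $v(a;\theta)=v_0(a-\theta)$, and the state terms contribute a bounded gradient and Hessian to $v_0$. For large $\eta$ the environment is smooth and identifiable. If also $\theta>d$ throughout $\Theta$, then for large $\eta$ every period is always congested, so the environment is stable.

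### C. Properties of the Proposed Mechanism

From now on, $C$ denotes constants that do not depend on $N$ or on the profile, and $N$ is large. We start with the effect of one report.

**Proposition 2.** In a smooth environment, every deviation satisfies

$$|\Delta q|\le\frac{C|\Delta a|}{N},\qquad |\Delta a|\le C|\Delta\theta|,\qquad \frac m2|\Delta a|^2\le T\le\frac L2|\Delta a|^2, \tag{10}$$

$$T=\tfrac12\|\Delta a\|^2_{H(q;\theta)^{-1}}+O(|\Delta a|^3). \tag{11}$$

Along any sequence of deviations with $N\to\infty$ and $\nu_r\to\nu$, where $\nu$ is regular,

$$N\Delta q=\Lambda(\nu)\Delta a+o(|\Delta a|). \tag{12}$$

*Proof.* The first bound is (7) with $\kappa=(N-1)/L$. The second follows from the first and from $|\Delta a|\le C|\Delta\theta|+|\Delta q|/m$. Since $\nabla_av(a;\theta)=q$, Taylor's theorem gives the statements about $T$.

For (12), note that $\nu_{r'}\to\nu$ as well. Both profiles eventually have the congested set $S=S(\nu)$. Then $\Delta q$ vanishes outside $S$, while total demand in the periods of $S$ equals capacity at both profiles. Consequently,

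$$\Delta a_S=\sum_{j\ne i}\int_0^1H(q+t\Delta q;r^j)_{SS}\,dt\ \Delta q_S=N\big(\bar H(\nu)_{SS}+o(1)\big)\Delta q_S .$$

Inverting the matrix proves (12). ∎

The incentive guarantee of $\Gamma_d$ follows.

**Proposition 3.** In a smooth, stable and identifiable environment,

$$\limsup_{N\to\infty}N^2\epsilon(\Gamma_d)\le\max_\nu\mathcal E(\nu).$$

*Proof.* Identifiability gives $\gamma|\Delta\theta|\le|\Delta a|+|\Delta q|/m$, so $|\Delta\theta|\le C|\Delta a|$. Since $H$ is $C^1$,

$$|\bar H(\nu_{r'})-\bar H(\nu_r)|\le C|\Delta q|+C|\Delta\theta|/N\le C|\Delta a|/N .$$

The set $S$ is constant, so $|\Delta\chi|\le C|\Delta a|/N$. The Lipschitz bound on $s^N$ then gives $|\Delta s|\le C|\Delta a|/\sqrt N$.

Consider any sequence of deviations with $N\to\infty$ and $G>0$. By compactness, it suffices to treat the case $\nu_r\to\nu$ and $\theta\to\theta_0$. Write $\Lambda=\Lambda(\nu)$ and $s^*=s^*(\chi(\nu))$. Since $s'\cdot a'-s\cdot a=s\cdot\Delta a+\Delta s\cdot a'$, equations (5) and (12) give

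$$G=-T+\frac{(s^*-\Lambda a')\cdot\Delta a+o(|\Delta a|)}{N}.$$

As $G>0$ and $T\ge\frac m2|\Delta a|^2$, the vector $\xi=N\Delta a$ stays bounded. Thus $a'\to\mu_\nu(\theta_0)$, and (11) gives

$$N^2G=\big(s^*-\Lambda\mu_\nu(\theta_0)\big)\cdot\xi-\tfrac12\|\xi\|^2_{H_\nu(\theta_0)^{-1}}+o(1).$$

The maximum of the first two terms over $\xi$ is $\frac12\|s^*-\Lambda\mu_\nu(\theta_0)\|^2_{H_\nu(\theta_0)}$, which is at most $\mathcal E(\nu)$. ∎

We next show that every bounded price rule leaves at least this gain. The result needs neither stability nor identifiability, and it places no continuity or symmetry requirement on the rule.

**Proposition 4.** Let the environment be smooth and let $\nu$ be regular. For each $N$, suppose a uniform-price mechanism implements $\phi$ in $\epsilon_N$-dominant strategy equilibrium, with prices bounded uniformly in $N$. Then

$$\liminf_{N\to\infty}N^2\epsilon_N\ge\mathcal E(\nu).$$

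*Proof.* We may assume that the lower limit $e$ is finite, and pass to a subsequence on which $N^2\epsilon_N\to e$. Bounded prices mean that $|s(r)|\le CN$ at every profile. By (5), every deviation satisfies

$$s'\cdot a'-s\cdot a\le N\big(\epsilon_N+T+\Delta q\cdot a'\big). \tag{13}$$

*Step 1: every deviation satisfies*

$$|s'\cdot a'-s\cdot a|\le C. \tag{14}$$

Divide the segment from $\theta$ to $\theta'$ into $N$ equal pieces. On each piece, apply (13) with the initial point as the true type and the final point as the report. By (10), $|\Delta a|\le C/N$ on the piece, so $T$ and $|\Delta q|$ are at most $C/N^2$. The right side of (13) is therefore at most $C/N$. The left sides telescope, which gives one half of (14). Reversing the segment gives the other.

*Step 2: the discount is bounded on a set of test profiles.*

Since $\partial_\theta\mu$ has rank $K$, the map $\mu_\nu$ sends the interior of $\Theta$ onto an open set. Choose interior types $\theta^{(1)},\dots,\theta^{(K)}$ whose images form a basis of $\mathbb R^K$. By the implicit function theorem, there is $\lambda\in(0,1)$ with the following property: for each $k$ and each $q$ near $q(\nu)$, some $\tilde\theta\in\Theta$ satisfies

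$$\mu(q;\tilde\theta)=\lambda\,\mu(q;\theta^{(k)}). \tag{15}$$

Let $n=\lceil\sqrt N\rceil$. In a *test profile*, the agents are divided as follows:

- the first $n$ agents, called free, have arbitrary types;
- for each $k$, a fixed group of $n$ agents has type $\theta^{(k)}$;
- the remaining agents have fixed types, chosen so that their empirical distribution tends to $\nu$.

Along any sequence of test profiles, $\nu_r\to\nu$.

Fix a test profile $r$ and an index $k$. Put $b=\mu(q(r);\theta^{(k)})$, and take $\tilde\theta$ from (15) with $q=q(r)$. Change the types in group $k$ to $\tilde\theta$ one at a time. This gives profiles $r_0=r,r_1,\dots,r_n$.

By (10), $|q(r_j)-q(r)|\le Cj/N$. Between $r_j$ and $r_{j+1}$, the plan of the changing agent therefore moves from $b+O(j/N)$ to $\lambda b+O((j+1)/N)$. Using (14) and $|s|\le CN$, we get

$$|s(r_j)\cdot b|\le\lambda\,|s(r_{j+1})\cdot b|+C(j+1).$$

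Iterating,

$$|s(r)\cdot b|\le C\sum_{j\ge0}(j+1)\lambda^j+CN\lambda^n\le C .$$

The $K$ vectors $b$ obtained in this way converge to a basis, uniformly over test profiles. Hence there is $C_0$ such that $|s(r)|\le C_0$ at every test profile, for all large $N$.

*Step 3: a sharp form of Step 1 on test profiles.*

Fix $\vartheta,\vartheta'\in\Theta$ and $\tau>0$. For $0\le t\le\tau$, let $\theta(t)=\vartheta+(t/\tau)(\vartheta'-\vartheta)$ and $b(t)=\mu_\nu(\theta(t))$. Define

$$J(\vartheta,\vartheta',\tau)=\int_0^\tau\Big(e+\tfrac12\|\dot b(t)\|^2_{H_\nu(\theta(t))^{-1}}+b(t)\cdot\Lambda(\nu)\dot b(t)\Big)dt .$$

Move one free agent along this path in $\lceil\tau N\rceil$ equal steps. On the step starting at $t$, (10) gives $\Delta q=O(N^{-2})$. Hence $N\Delta a=\dot b(t)+o(1)$ and $a'=b(t)+o(1)$. By (11) and (12), the right side of (13) equals $1/N$ times the integrand at $t$, up to an error $o(1/N)$.

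These errors are uniform over steps and test profiles, because $\nu_r\to\nu$ along every sequence of test profiles. Sum over the steps. By Step 2, replacing the plans at the two endpoints with their limits changes the sum by $o(1)$. We obtain

$$s(r')\cdot\mu_\nu(\vartheta')-s(r)\cdot\mu_\nu(\vartheta)\le J(\vartheta,\vartheta',\tau)+o(1) \tag{16}$$

whenever $r$ is a test profile and $r'$ arises by changing a free agent from $\vartheta$ to $\vartheta'$.

*Step 4: one vector satisfies all these inequalities.*

Take finitely many triples $(\vartheta,\vartheta',\tau)$, and let $Y$ be the set of types occurring in them. Draw the types of the free agents independently and uniformly from $Y$. Let $\pi_\vartheta$ be the fraction of free agents of type $\vartheta$. The variable $|Y|\pi_\vartheta$ has mean $1$ and variance at most $|Y|/n$. Therefore

$$\Big|\frac1n\sum_{i=1}^n\mathbb E[s\mid r^i=\vartheta]-\mathbb E s\Big|=\big|\mathbb E\big[(|Y|\pi_\vartheta-1)s\big]\big|\le C_0\sqrt{|Y|/n}.$$

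For each free agent $i$, take the expectation of (16) over the other free agents, and then average over $i$. Any limit point $\bar s$ of $\mathbb E s$ satisfies $|\bar s|\le C_0$ and

$$\bar s\cdot\big(\mu_\nu(\vartheta')-\mu_\nu(\vartheta)\big)\le J(\vartheta,\vartheta',\tau) \tag{17}$$

for all the chosen triples.

Each inequality (17) defines a closed subset of the ball of radius $C_0$, and $C_0$ does not depend on $Y$. By the finite intersection property, a single $\bar s$ satisfies (17) for all triples.

*Step 5: differentiation.*

Let $\theta$ be an interior type and let $\xi\in\mathbb R^K$. Choose $\psi$ with $\partial_\theta\mu_\nu(\theta)\psi=\xi$. Apply (17) to $(\theta,\theta+\tau\psi,\tau)$, divide by $\tau$, and let $\tau\to0$. This gives

$$e\ge\big(\bar s-\Lambda(\nu)\mu_\nu(\theta)\big)\cdot\xi-\tfrac12\|\xi\|^2_{H_\nu(\theta)^{-1}} .$$

Maximizing over $\xi$ yields $e\ge\frac12\|\bar s-\Lambda(\nu)\mu_\nu(\theta)\|^2_{H_\nu(\theta)}$. By continuity this holds on all of $\Theta$. Hence $e\ge\mathcal E(\nu)$. ∎

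We can now state the key result. Fix a price cap $\bar P>\max_\nu|q(\nu)|$. Let $\epsilon_N^*$ be the infimum of the values $\epsilon$ for which some uniform-price mechanism with $|p|\le\bar P$ implements $\phi$ in $\epsilon$-dominant strategy equilibrium.

**Proposition 5.** Let the environment be smooth.

1. If $\mu(w;\theta)\le d$ for all $\theta$, then $\epsilon_N^*=0$.
2. Otherwise, $N^2\epsilon_N^*$ lies between two positive constants for all large $N$, and $\Gamma_c$ attains this order.
3. If the environment is stable and identifiable, then
$$\lim_{N\to\infty}N^2\epsilon_N^*=\lim_{N\to\infty}N^2\epsilon(\Gamma_d)=\max_\nu\mathcal E(\nu).$$

*Proof.* In the first case the competitive price is always $w$, so $G=-T\le0$ under $\Gamma_c$.

In the second case, Corollary 1 gives the upper bound. For the lower bound, choose an interior type $\theta$ with $\mu(w;\theta)\not\le d$. Let $q=q(\delta_\theta)$, where $\delta_\theta$ is the point mass at $\theta$. Then $q\ne w$, so $S=S(\delta_\theta)$ is nonempty.

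By the rank condition, some nearby type $\tilde\theta$ has the same demand at $q$ in the periods of $S$, and strictly smaller demand in the other periods. By the optimality conditions (8), $\nu=\delta_{\tilde\theta}$ has price $q$ and is regular. We have $\Lambda(\nu)\ne0$, and $\mu_\nu(\Theta)$ contains an open set. Thus $\Lambda(\nu)\mu_\nu$ is not constant, and $\mathcal E(\nu)>0$. Proposition 4 applies.

The third statement combines Propositions 3 and 4, since $\Gamma_d$ respects the cap for large $N$. ∎

## IV. The Linear Quadratic Case

This section applies the results to the example of [1]. We first obtain the optimal order when the dynamics may be private. We then give an explicit optimal price when only the tracking plan is private.

### A. Problem Setup

Each agent has scalar dynamics and a quadratic tracking objective:

$$x_{k+1}=Ax_k+B_ka_k,\qquad v=\sum_{k=1}^K\beta_k(x_{k+1}-\hat x_{k+1})^2,\qquad B_k<0,\ \ \beta_k<0 .$$

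The $k$th term penalizes the state reached after action $a_k$, so that every action affects the valuation. The cost is linear and $D=Nd$ with $d>0$.

The state vector is an affine function of $a$. Its linear part $M$ is triangular with diagonal $(B_k)$, and so it is invertible. Let $z$ be the unique plan that tracks $\hat x$ exactly. Then

$$v=-\tfrac12\|a-z\|_Q^2,\qquad Q=2M^\top\mathrm{diag}(|\beta_k|)M\succ0,\qquad \mu(p)=z-Q^{-1}p .$$

**Corollary 2.** Let $(A,B,\beta,x_1,\hat x)$ range over a compact box with $B_k<0$ and $\beta_k<0$, in which each target ranges over an interval of positive length. Suppose some type demands more than $d_k$ in some period $k$ at the price $w$. Then $\epsilon(\Gamma_c)$ and $\epsilon_N^*$ both have exact order $1/N^2$.

*Proof.* Delete the coordinates that are constant on the box. The valuation is a polynomial, and $Q$ is uniformly bounded and positive definite by compactness. The derivative of $\nabla_av$ with respect to $\hat x$ is the invertible matrix $2M^\top\mathrm{diag}(|\beta_k|)$. The environment is therefore smooth, and Proposition 5 applies. ∎

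### B. Incentive Compatibility

Now let $Q$ be common and known. The type is the tracking plan $z$, which ranges over a compact convex set $Z$ with nonempty interior. Assume $Q(z-d)>w$ on $Z$, so that every period is congested. With $\bar z$ the mean report,

$$q=Q(\bar z-d),\qquad \phi^i=d+z^i-\bar z .$$

Let $c$ and $\rho$ be the center and radius of the smallest $\|\cdot\|_Q$-ball containing $Z$.

**Proposition 6.** In this setting, for every $N\ge3$, the uniform price

$$p=Q(\bar z-d)-\frac{1}{N-2}\,Q(d+c-\bar z) \tag{18}$$

implements $\phi$ with

$$\epsilon\le\frac{\rho^2}{2N(N-2)} .$$

This is asymptotically optimal, since $N^2\epsilon_N^*\to\rho^2/2$. The competitive mechanism is strictly worse:

$$\lim_{N\to\infty}N^2\epsilon(\Gamma_c)=\tfrac12\max_{z,\tilde z\in Z}\|d+z-\tilde z\|_Q^2\ \ge\ \tfrac12\big(\|d\|_Q^2+\rho^2\big).$$

*Proof.* A deviation has $\Delta\bar z=\Delta z/N$ and $\Delta a=(N-1)\Delta z/N$. For any price rule, (4) becomes

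$$G=(q-p)\cdot\Delta a-\tfrac12\|\Delta a\|_Q^2-\Delta p\cdot(a+\Delta a).$$

Under (18), $\Delta p=Q\Delta a/(N-2)$ and $q-p=Q(a-z^i+c)/(N-2)$. The terms containing $a$ cancel, leaving

$$G=-\frac{(z^i-c)\cdot Q\Delta a}{N-2}-\frac{N\|\Delta a\|_Q^2}{2(N-2)}\le\frac{\|z^i-c\|_Q^2}{2N(N-2)} .$$

This proves the first claim.

The environment is smooth, stable and identifiable, with $\Lambda=Q$ and $H=Q^{-1}$. Each $\mu_\nu$ is a translation. Hence (9) gives $\mathcal E(\nu)=\rho^2/2$ for all $\nu$, and Proposition 5 gives the limit of $N^2\epsilon_N^*$.

Under $\Gamma_c$, we have $p=q$ and $\Delta p=Q\Delta a/(N-1)$. The maximum of $G$ over all $\Delta a$ is $\|a\|_Q^2/(2(N^2-1))$, attained at $\Delta a=-a/(N+1)$. Since $\bar z\in Z$, this gives the upper bound on the stated limit.

For the lower bound, give agent $i$ an interior type $z$, and give all other agents the type $\tilde z$. Then $a\to d+z-\tilde z$, and the maximizing report lies in $Z$ for large $N$.

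Finally, exchanging $z$ and $\tilde z$ and using the parallelogram law shows that the maximum is at least $\|d\|_Q^2+\mathrm{diam}_Q(Z)^2$. The diameter is at least $\rho$. ∎

If $Z$ is a $\|\cdot\|_Q$-ball, the discount reduces the worst-case gain by the asymptotic factor $(2+\|d\|_Q/\rho)^2$. This factor exceeds four, and it grows without bound as the agents become more alike.

*Remark 4.* Under the hypotheses of Proposition 1 alone, no bounded price rule improves (6) by a constant factor. Take $K=1$, $Q=1$ and $Z=[c-\rho,c+\rho]$. Give $2\lceil\sqrt N\rceil$ agents the type space $Z$, and give the rest the known type $c$. Proposition 1 applies with $h=1$, $\kappa=N-1$ and $R=\rho+d+o(1)$. The proof of Proposition 4 with $\nu=\delta_c$ varies only the first $2\lceil\sqrt N\rceil$ agents, so it still gives $\epsilon\ge(1-o(1))\rho^2/(2N^2)$. The ratio of the two bounds tends to one as $N\to\infty$ and then $d/\rho\to0$.

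## V. Conclusion

This paper determined how accurately a uniform price can implement the efficient allocation of a large population of dynamic agents. In smooth environments where capacity can be exceeded at the wholesale price, the smallest incentive error with bounded prices has order $1/N^2$, and the competitive mechanism attains this order. In stable and identifiable environments, the optimal constant is $\max_\nu\mathcal E(\nu)$, and a common discount attains it. The constant remains undetermined when different types can have the same demand, as with private dynamics and targets together, or when the congested periods vary with the reports. For agents with hard input or state constraints, we have proved only the upper bound.

## References

[1] S. Li, W. Zhang, J. Lian, and K. Kalsi. Uniform-price mechanism design for a large population of dynamic agents. arXiv:1507.04374, 2015.

[2] T. Groves. Incentives in teams. *Econometrica*, 41, 1973.

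[3] B. Holmström. Groves' scheme on restricted domains. *Econometrica*, 47, 1979.

[4] L. M. Ausubel, P. Cramton, M. Pycia, M. Rostek, and M. Weretka. Demand reduction and inefficiency in multi-unit auctions. *Review of Economic Studies*, 81, 2014.

[5] D. J. Roberts and A. Postlewaite. The incentives for price-taking behavior in large exchange economies. *Econometrica*, 44, 1976.

[6] T. Tanaka, F. Farokhi, and C. Langbort. Faithful implementations of distributed algorithms and control laws. arXiv:1309.4372, 2013.

[7] M. Watt. Strong monotonicity and perturbation-proofness of Walrasian equilibrium. Working paper, 2022.

[8] E. M. Azevedo and E. Budish. Strategy-proofness in the large. *Review of Economic Studies*, 86, 2019.

[9] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu. Jointly private convex programming. In *Proc. SODA*, 2016. arXiv:1411.0998.

[10] J. Chen and Z. Peng. Uniform-price mechanism design for AMMs with optimal volume guarantees. arXiv:2612.39522, 2026.

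[11] P. Andreyanov and T. Sadzik. Robust mechanism design of exchange. *Review of Economic Studies*, 88, 2021.

[12] A. Rustichini, M. A. Satterthwaite, and S. R. Williams. Convergence to efficiency in a simple market with incomplete information. *Econometrica*, 62, 1994.

[13] X. Vives. Strategic supply function competition with private information. *Econometrica*, 79, 2011.

[14] M. A. Satterthwaite and S. R. Williams. The optimality of a simple market mechanism. *Econometrica*, 70, 2002.

[15] D. C. Parkes, J. Kalagnanam, and M. Eso. Achieving budget-balance with Vickrey-based payment schemes in exchanges. In *Proc. IJCAI*, 2001.

[16] T. Nguyen. What makes a market large? arXiv:2612.06241, 2026.

[17] N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92, 2000.
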